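# On the Largest Stability Margin of Droop-Free Control with Balanced Directed Communication: A Sharp Exponent 3/2 for Linearized Feeders

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks how far the stability margin of linearized amplifier-equipped normalized active power consensus (A-NAPC) droop-free control can be raised by redesigning the communication network. Any constant nonnegative directed weights are allowed, provided that each node respects a gain limit and the network is weight-balanced. Balance is exactly the condition that keeps the capacity-weighted average frequency nominal. On an unbranched feeder with $N$ nodes, whose susceptances and capacities lie in a fixed positive interval, symmetric communication gives a margin of $O(N^{-2})$. We prove that every balanced network has margin $O(N^{-3/2}\log^{5/2}N)$. Conversely, for the uniform feeder and infinitely many $N$, we construct a dense, precisely tuned balanced network with margin at least $N^{-3/2}/\log^{O(1)}N$. Asymmetry therefore gains a polynomial factor, and the exponent $3/2$ is sharp. The worst-case time to halve the sharing error, measured in the energy norm, nevertheless remains $\Omega(N^2)$.

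## I. INTRODUCTION

In an islanded microgrid, the distributed energy resources (DERs) must share the load in proportion to their capacities while holding the frequency. Droop control shares the load without communication but leaves a frequency offset. Droop-free control [1] avoids the offset by driving each frequency with differences between the loading levels of communicating DERs.

Liu *et al.* [2] study two such schemes, ordinary normalized active power consensus (O-NAPC) and its amplifier-equipped version (A-NAPC). They prove that A-NAPC is stable under symmetric communication, take the dominant pole as the measure of stability margin, and observe numerically that denser communication enlarges it. They leave asymmetric communication for future work.

Tucci *et al.* [3] met the spectrum of O-NAPC earlier, in DC microgrids. Their Remark 4 reports instability for unequal ratings, which conflicts with Proposition 1 of [2]. We therefore work with A-NAPC. For unit capacities the two schemes coincide.

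Asymmetry is known to enlarge margins elsewhere. Hao and Barooah obtain a size-independent margin for vehicle platoons [4], using weights that are not balanced. Gerencsér and Hendrickx study faster mixing of nonreversible doubly stochastic chains [5]. These results involve a single graph, whereas a droop-free loop multiplies the designed Laplacian by a fixed electrical one.

The closest results are those of Hwang, Hwang-Ma and Sheu [6] and of Lelièvre, Nier and Pavliotis [7]. They show that an unrestricted skew-symmetric perturbation can equalize all decay rates, so that a trace bound is attained. Transferred to a feeder, their idea gives the bound $O(1/N)$, but attaining it requires negative weights. For actual communication networks this leaves the whole range between $N^{-2}$ and $N^{-1}$, which to our knowledge has not been narrowed.

The contributions, all for the linearized model with balanced, gain-limited communication, are these:

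(i) On an unbranched feeder with bounded heterogeneity, the margin is $O(N^{-3/2}\log^{5/2}N)$, regardless of the number and length of the links.

(ii) On the uniform feeder, this bound is attained up to logarithmic factors for infinitely many $N$.

(iii) On any electrical network, an elementary argument shows that symmetric communication at most doubles the margin of droop control. It also bounds the worst-case halving time from below for every balanced network.

Section II formulates the model. Section III proves the bounds and gives the construction. Section IV compares designs on the uniform feeder, and Section V concludes.

## II. FORMULATION OF DROOP-FREE CONTROL WITH DIRECTED COMMUNICATION

Let $B$ be the susceptance Laplacian, $p>0$ the vector of available capacities, and $D=\operatorname{diag}(1/p_i)$. Node $i$ gives weight $w_{ij}$ to the signal of node $j$, with the control gain absorbed in the weights. The communication Laplacian is $(Lu)_i=\sum_{j\ne i}w_{ij}(u_i-u_j)$. Three assumptions hold throughout.

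*Assumption 1*: As in the main model of [2], the power flow is linearized and lossless, the electrical network is connected, every node has a controllable DER, and there are no filters or delays.

*Assumption 2*: The weights are constant and nonnegative. Their graph is strongly connected and balanced, i.e., $\mathbf 1^TL=0$.

*Assumption 3*: $L_{ii}\le p_i$ for every $i$.

### A. The A-NAPC Based Droop-Free Control

With DER outputs $p_c$, the control law is $\omega-\omega_0\mathbf 1=-DLDp_c$. Under constant load, the deviation $x\in\mathbf 1^\perp$ from proportional sharing obeys

$$\dot x=-BDLDx. \tag{1}$$

The *stability margin* $m$ is the least real part of an eigenvalue of $BDLD$ on $\mathbf 1^\perp$.

Since $p^T(\omega-\omega_0\mathbf 1)=-\mathbf 1^TLDp_c$, balance holds exactly when the capacity-weighted average frequency is nominal in every state. Assumption 3 says that the slope of each frequency against its own normalized power is at most one. Any other common limit only rescales time.

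The benchmark is droop control with unit slope, $\omega-\omega_0\mathbf 1=-Dp_c$. Its decay rates $\nu_1\le\dots\le\nu_{N-1}$ are the nonzero eigenvalues of $BD$.

### B. The Reduced Model

Factor $DBD=UU^T$ with $U$ of size $N\times(N-1)$, so that $p^TU=0$. The substitution $Dx=Uz$ turns (1) into $\dot z=-Mz$ with $M=U^TLU$. Here $\|z\|=(x^TB^+x)^{1/2}$ is the *energy norm* of the error.

Define $F$ by $FU=I$ and $F\mathbf 1=0$. Then $UF=I-\mathbf 1p^T/(p^T\mathbf 1)$.

For a nonempty node set $R$, let $G_R$ be the inverse of the principal submatrix of $L$ outside $R$, padded with zeros. For the Markov chain with jump rates $w_{ij}$, the entry $G_R(i,j)$ is the expected time spent at $j$, starting from $i$, before hitting $R$. Put $G=G_{\{1\}}$. Balance gives $LGf=f$ for $f\perp\mathbf 1$. Since also $LUF=L$,

$$T:=FGF^T=M^{-1}. \tag{2}$$

A *$\chi$-feeder* is a path $1,\dots,N$ whose line susceptances $b_l$ and capacities $p_i$ lie in $[1/\chi,\chi]$. It is *uniform* if $\chi=1$. For a feeder we take the columns of $U$ to be $\sqrt{b_l}\,D(e_l-e_{l+1})$, which gives

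$$(F\xi)_l=b_l^{-1/2}\sum_{i\le l}p_i(\xi_i-\bar\xi),\qquad \bar\xi=\frac{p^T\xi}{p^T\mathbf 1}. \tag{3}$$

Unmarked norms are Euclidean or spectral. The Frobenius norm is $\|\cdot\|_F$, and the sum of singular values is $\|\cdot\|_*$.

## III. THEORETICAL LIMITS ON THE STABILITY MARGIN AND THEIR ATTAINMENT

This section compares A-NAPC with droop control on arbitrary networks, proves the upper bound for feeders, and then constructs a matching design.

### A. Comparison with Droop Control

***Lemma* 1**: $T+T^T\succeq FDF^T$, and the eigenvalues of $FDF^T$ are $1/\nu_j$.

*Proof*: Let $f=F^Ty$ and $u=Gf$, so that $Lu=f$. Cauchy–Schwarz, Assumption 3 and balance give

$$f^TDf=\sum_i\frac{(Lu)_i^2}{p_i}\le\sum_{i,j}w_{ij}(u_i-u_j)^2=2u^TLu=2y^TTy.$$

The formula for $UF$ shows that $FDF^T$ is the inverse of $U^TD^{-1}U$. The latter has the nonzero spectrum of $D^{-1}UU^T=BD$. **Q.E.D.**

***Proposition* 1**: On any electrical network, (1) is asymptotically stable, and:

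(*a*) $m\le (N-1)/\operatorname{tr}T\le 2(N-1)/\sum_j\nu_j^{-1}$.

(*b*) If $L$ is symmetric, then $m\le2\nu_1$.

(*c*) If $\|e^{-t_0M}\|\le1/2$, then $t_0\ge1/(4\nu_1)$.

*Proof*: By Lemma 1, $M+M^T\succ0$, so $e^{-tM}$ is a stable contraction semigroup. Every eigenvalue of $T$ has modulus at most $1/m$, which gives (*a*). Lemma 1 also yields $\|T\|\ge1/(2\nu_1)$. This gives (*b*), where $\|T\|=1/m$, and (*c*), where $\|T\|\le\int_0^\infty\|e^{-tM}\|dt\le2t_0$. **Q.E.D.**

### B. Upper Bound for Feeders

Consider a $\chi$-feeder with $N$ large. In this subsection, $c$ and $C$ denote positive constants depending only on $\chi$.

Applying (3) to the indicator of the first half of the feeder shows that $1/\nu_1\ge cN^2$. For the upper bound we may assume $m\ge N^{-2}$. With $\tau=\operatorname{tr}T$, it follows that

$$cN^2\le\tau\le N/m\le N^3. \tag{4}$$

For $f=e_j-e_1$ we have $f=F^TU^Tf$, so $G(j,j)=f^TGf\le\tau\|U^Tf\|^2$. Hence, whenever $1\in R$,

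$$0\le G_R(i,j)\le G(j,j)\le CN^3,\qquad \|T\|\le CN^6. \tag{5}$$

The aim is to show that a fixed share of $\tau$ is carried by about $\sqrt N$ poles. **Lemma 2** says that a vector with few nonzero entries cannot be evenly spread along the feeder. **Lemma 3** bounds the unevenness of the loops of the Markov chain by $\tau$. **Lemma 4** combines the two to bound $G_R$ for a small set $R$.

Fix an integer $1\le\ell\le\sqrt N/\log^{3/2}N$. Cut the feeder into $\lceil N/\ell\rceil$ intervals $\Omega$ of at most $\ell$ nodes. For $\xi\ge0$, write $\xi(\Omega)$ for its sum over $\Omega$, $|\xi|$ for its total, and $n(\xi)$ for the number of intervals with $\xi(\Omega)>0$.

***Lemma* 2**: If $\xi\ge0$ and $1\le n(\xi)\le N/(2\chi^4\ell)$, then

$$\frac1{n(\xi)}\sum_\Omega\xi(\Omega)^2\le\frac CN\|F\xi\|^2 .$$

*Proof*: Write $n=n(\xi)$ and $z_l=\sum_{i\le l}p_i(\xi_i-\bar\xi)$, so that $z_0=z_N=0$. In one step, $z$ falls by at most $s=\chi^3|\xi|/N$. Across $\Omega$, it rises by

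$$\Delta_\Omega\ge\frac{\xi(\Omega)}\chi-\ell s\ge\frac1\chi\Big(\xi(\Omega)-\frac{|\xi|}{2n}\Big).$$

For real $a\ge b$ we have $\frac14(a-b)^3\le a^3-b^3\le\frac32(a-b)(a^2+b^2)$. The total rise of $z_l^3$ equals its total fall, so

$$\tfrac14\sum_\Omega(\Delta_\Omega)_+^3\le3s\sum_lz_l^2 .$$

Hölder's inequality gives $|\xi|^3\le n^2\sum\xi(\Omega)^3$. The triangle inequality in $\ell^3$, over the $n$ occupied intervals, then gives $\sum(\Delta_\Omega)_+^3\ge(2\chi)^{-3}\sum\xi(\Omega)^3$. Thus $\|F\xi\|^2\ge cN\sum\xi(\Omega)^3/|\xi|$. Finally, $\sum\xi(\Omega)^3/|\xi|\ge\sum\xi(\Omega)^2/n$ by Chebyshev's sum inequality. **Q.E.D.**

Let $1\in R$, and let $\mathbb P_i$ be the law of the chain started at $i$ and stopped on hitting $R$. Define the excursion measure

$$\mathbf n_R=\sum_{j\in R,\ i\notin R}w_{ji}\mathbb P_i ,$$

whose total mass is at most $\chi N$. Let $\xi$ be the vector of times that a path spends at the nodes. Balance implies $\mathbf n_R[\xi_i]=1$ for $i\notin R$. The Markov property then gives

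$$\mathbf n_R[(f^T\xi)^2]=2f^TG_Rf\quad\text{for all real }f. \tag{6}$$

Decompose a path by last exits. Let $a_1$ be its first node, and let $a_{t+1}$ be the node entered on the last departure from $a_t$. The sequence $\mathbf a=(a_t)$, which ends in $R$, is the *loop erasure*. Loop $t$ is the part of the path between the last departures from $a_{t-1}$ and $a_t$, with loop 1 starting at time zero. Its occupation vector is $\xi^t$, so $\xi=\sum_t\xi^t$.

Put $R_t=R\cup\{a_1,\dots,a_{t-1}\}$. Path probabilities factor over this decomposition, which yields the following standard fact (see [8, Ch. 9]). Given $\mathbf a$, the loops are independent. Loop $t$ has the law of the chain started at $a_t$, killed on $R_t$, and run until its last departure from $a_t$.

***Lemma* 3**: (*a*) $\mathbf n_R\big[\sum_t\|F\xi^t\|^2\big]\le4\tau$.

(*b*) The paths on which some node belongs to more than $30\log N$ loops have $\mathbf n_R$-measure at most $CN^{-21}$.

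*Proof*: (*a*) Condition on $\mathbf a$. The time that loop $t$ spends at $a_t$ is exponentially distributed. Measured in that time, the returning excursions from $a_t$ form an independent Poisson process. The conditional mean of $f^T\xi^t$ is therefore proportional to this exponential time, so the variance of $f^T\xi^t$ is at least its squared mean. By independence of the loops,

$$\sum_t\mathbb E[(f^T\xi^t)^2\mid\mathbf a]\le2\operatorname{Var}(f^T\xi\mid\mathbf a).$$

Next take a path under $\mathbf n_{\{1\}}$. Condition on its visits to $R$ and on the loop erasures of its stretches outside $R$. These stretches are then independent, so the second moment of $f^T\xi$ is at least the sum of their conditional variances.

Under $\mathbf n_{\{1\}}$, the mean number of jumps $j\to i$ is $w_{ji}$, counting the initial jump from node 1. The stretches thus have intensity $\mathbf n_R$, and (6) gives

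$$\mathbf n_R[\operatorname{Var}(f^T\xi\mid\mathbf a)]\le2f^TGf.$$

Summing over the rows $f$ of $F$ and using (2) proves (*a*).

(*b*) Fix a node $y$ and condition on $\mathbf a$. If $y\notin R_{t+1}$, loop $t$ avoids $y$ with probability

$$\frac{G_{R_t\cup\{y\}}(a_t,a_t)}{G_{R_t}(a_t,a_t)}=\frac{G_{R_{t+1}}(y,y)}{G_{R_t}(y,y)},$$

where the equality is Cramer's rule. The entries on the right lie in $[1/\chi,CN^3]$.

Let $X$ be the number of loops containing $y$. Using $1-u\le\log(1/u)$ and telescoping, its mean is at most $1+\log(CN^3)\le4\log N$. The term 1 accounts for a possible loop based at $y$. Since $X$ is a sum of independent Bernoulli variables, $\mathbb Ee^X\le N^{4(e-1)}\le N^7$. Hence $\mathbb P(X>30\log N)\le N^{-23}$. Sum over $y$ and multiply by the mass of $\mathbf n_R$. **Q.E.D.**

***Lemma* 4**: There is a set $R\ni1$ with $|R|\le4N/\ell$ and

$$\sum_\Omega\mathbf 1_\Omega^TG_R\mathbf 1_\Omega\le C\tau\,\frac{\ell\log^2N}{N}.$$

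*Proof*: Put each node other than 1 in $R$ independently with probability $1/\ell$. Averaged over $R$, the chain from a given node visits more than $30\ell\log N$ distinct nodes before hitting $R$ with probability at most $N^{-30}$. By Markov's inequality, some $R$ with $|R|\le4N/\ell$ makes this probability at most $N^{-28}$ for every starting node. Fix such an $R$.

Call a path *good* if it visits at most $30\ell\log N$ nodes and no node belongs to more than $30\log N$ loops. On a good path, $\sum_tn(\xi^t)\le900\ell\log^2N$. In particular, Lemma 2 applies to every loop. Cauchy–Schwarz gives

$$\sum_\Omega\xi(\Omega)^2\le\Big(\sum_tn(\xi^t)\Big)\sum_t\frac{\sum_\Omega\xi^t(\Omega)^2}{n(\xi^t)}\le\frac{C\ell\log^2N}N\sum_t\|F\xi^t\|^2 .$$

The other paths have measure at most $N^{-20}$, by Lemma 3(*b*). By (5) and the Markov property, $\mathbb E_i|\xi|^4\le24(CN^4)^4$. By Cauchy–Schwarz, these paths contribute at most 1 to $\mathbf n_R[|\xi|^2]$. Integrating, and using (6), Lemma 3(*a*) and (4), completes the proof. **Q.E.D.**

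***Proposition* 2**: On a $\chi$-feeder, every communication network satisfying Assumptions 2 and 3 has

$$m\le C\,N^{-3/2}\log^{5/2}N .$$

*Proof*: Bounded $N$ is covered by Proposition 1. Otherwise take $R$ from Lemma 4. Define $F_0\ge0$ by $(F_0\xi)_l=b_l^{-1/2}\sum p_i\xi_i$, where the sum runs over the nodes $i\le l$ in the interval containing $l$. Put $K=F_0G_RF_0^T$.

The rows of $F-F_0$ lie in the span of the vectors $D^{-1}\mathbf 1_\Omega$. Block inversion gives $\operatorname{rank}(G-G_R)\le|R|$. Together with Lemma 4 and $G_R\ge0$, this yields

$$\operatorname{rank}(T-K)\le 8N/\ell,\qquad \operatorname{tr}K\le C\tau\ell^2\log^2N/N. \tag{7}$$

We next pass from the trace of $K$ to its singular values. Let $G(t)$ be defined like $G_R$, with $L+tI$ in place of $L$. Then $G_R=\int_0^\infty G(t)^2dt$, and $0\le G(t)\le G_R$ entrywise. Because $L+L^T\succeq0$, both $\|G(t)f\|^2$ and $\|G(t)^Tf\|^2$ are at most $f^TG(t)f/t$. Hence

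$$\|F_0G(t)^2F_0^T\|_*\le\|F_0G(t)\|_F\,\|G(t)F_0^T\|_F\le\operatorname{tr}K/t .$$

By (5), the left side is also at most $CN^2\min(N^8,t^{-2})$. Use the first bound on $[N^{-12},N^3]$ and the second elsewhere. This gives $\|K\|_*\le15\log N\,\operatorname{tr}K+1$. Choose $\ell=\lfloor c_0\sqrt N/\log^{3/2}N\rfloor$, with $c_0$ so small that (7) implies $\|K\|_*\le\tau/2$.

Let $\theta_j$ be the eigenvalues of $T$ and $\sigma_j$ its singular values. Weyl's majorant theorem [9, Thm. II.3.6] states that $\sum g(|\theta_j|)\le\sum g(\sigma_j)$ whenever $t\mapsto g(e^t)$ is convex and increasing. Take $g(u)=\log(1+mu)$. Since $m|\theta_j|\le1$, we have $g(|\theta_j|)\ge m|\theta_j|\log2$. The rank bound in (7) now gives

$$m\tau\log2\le\sum_j\log(1+m\sigma_j)\le\frac{8N}\ell\log(1+m\|T\|)+m\|K\|_* .$$

As $\log2>1/2$, (4) and (5) imply $m\tau\le C\sqrt N\log^{5/2}N$. Divide by $\tau\ge cN^2$. **Q.E.D.**

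### C. A Design Attaining the Exponent

Consider the uniform feeder, so that $D=I$ and $\nu_j=4\sin^2(j\pi/2N)$. Put $A=B^+$ and $\|v\|_A^2=v^*Av$. Then $\operatorname{tr}A=(N^2-1)/6$.

The design groups the DERs into clusters with strong internal links and weak external links. Each slow mode of the feeder is made to act as the constant mode of a directed ring of clusters. The signal circulating in that ring is then cancelled through a parallel delay line, in the spirit of finite spectrum assignment [10]. The line is less damped than the ring, so very small couplings suffice and all weights stay positive.

**Lemma 5** constructs the clusters. **Lemma 6** relates the weights between clusters to closed-loop poles. **Lemma 7** builds the rings and the line.

***Lemma* 5**: Let $n$ be large and $k=2^{n-1}$. There is an integer $Q$ with $k\le Q\le kn^{O(1)}$ such that the feeder with $N=(2k-1)Q$ nodes has a partition into $2k$ equal clusters $(a,\sigma)$, $1\le a\le k$, $\sigma=\pm1$, with the properties below.

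Let $\Pi$ average over each cluster. Let $\mathcal H_+$ and $\mathcal H_-$ be the spaces of cluster-constant vectors in $\mathbf 1^\perp$ that are even and odd in $\sigma$. For $0\le j\le7$:

(*a*) There are numbers $\gamma_j^\pm$ with $\Pi A^jh=\gamma_j^\pm h$ for all $h\in\mathcal H_\pm$.

(*b*) If $h\in\mathcal H_+\oplus\mathcal H_-$ and $v=A^jh$, then $\|v\|_A\le Q\|v\|$ and $\|Av\|\le Q\|v\|_A$.

(*c*) $\gamma_1^+\ge k/6$ and $21\gamma_1^+\le\gamma_1^-\le Q^2/k$.

*Proof*: We use the vanishing moments of Walsh functions, a device that goes back to Prouhet and underlies higher-order digital nets [11].

By the Gilbert–Varshamov bound [12], there is a binary linear code $\mathcal K$ of dimension $n$, minimum distance at least 17, and length $n'=n+O(\log n)$. Put $q=n'+19$ and $Q=2^q$. Place $\mathcal K$ on bits $0,\dots,n'-1$ of $\mathbb F_2^q$. Let $u^*$ have ones exactly on the top 17 bits. The code $\mathcal K+\{0,u^*\}$ also has distance at least 17.

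On a segment of $Q$ nodes, identify a position $x\in\{0,\dots,Q-1\}$ with its binary digits, and set $\operatorname{wal}_u(x)=(-1)^{u\cdot x}$. Let $\mathbb F$ be the field with $2^n$ elements. Choose a linear bijection $u:\mathbb F\to\mathcal K$ and a nonzero linear map $\phi:\mathbb F\to\mathbb F_2$. Cut the feeder into segments indexed by $\alpha\in\mathbb F\setminus\{0\}$. For $s\in\mathbb F$, define

$$h_s=N^{-1/2}\operatorname{wal}_{u(\alpha s)+\phi(s)(u^*+u(1))}\quad\text{on segment }\alpha .$$

The word in the subscript is an injective linear function of $s$. So at each node, $s\mapsto\sqrt Nh_s$ is a character of the additive group of $\mathbb F$, and all characters occur equally often.

Group the nodes by their character. Pair two clusters when their characters differ by the factor $(-1)^\phi$. The $h_s$ then form an orthonormal basis of the cluster-constant vectors. Those with $s\ne0$ and $\phi(s)=0$ span $\mathcal H_+$, and those with $\phi(s)=1$ span $\mathcal H_-$.

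*Part (b).* Say that $v$ has order $g$ if, on every segment, it is orthogonal to the polynomials of degree below $g$. Each $h_s$ with $s\ne0$ has order 17, because a polynomial in $x$ has no larger degree in the bits of $x$.

Let $\Sigma$ be the running sum. If $v$ has order $g\ge1$, then $\Sigma v$ vanishes at the end of each segment and has order $g-1$. Moreover, $\|v\|_A=\|\Sigma v\|\le Q\|v\|$. If $g\ge3$, then $(Av)_i=-(\Sigma^2v)_{i-1}$, and $Av$ has order $g-2$. This proves (*b*).

*Part (a).* Iterating the last formula shows that, within each segment and for $1\le j\le7$,

$$(A^jh_s)(x)=(-1)^j\sum_{y<x}\binom{x-y+j-1}{2j-1}h_s(y).$$

The kernel is a polynomial of degree $2j-1$ in $x-y$. Sum it against $\operatorname{wal}_{u'}(x)\operatorname{wal}_{u''}(y)$, grouping the pairs $y<x$ by their highest differing bit $t$.

The sum over the common higher bits vanishes unless $u'$ and $u''$ agree above $t$. The sum over the lower bits vanishes unless the two words together have at most $2j-1$ ones below $t$. The total therefore vanishes when the words are at distance greater than $2j$. Thus $h_{s'}^TA^jh_s=0$ for $s'\ne s$, the case $s'=0$ being immediate from $A\mathbf 1=0$.

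For $s\ne0$, the product $\alpha s$ runs over all nonzero field elements. Hence $h_s^TA^jh_s$ depends only on $\phi(s)$, which proves (*a*).

*Part (c).* If the lowest one of a word is at bit $t$, the running sum of its Walsh function has mean square $(2\cdot4^t+1)/6\in[4^t/3,4^t/2]$. Over all nonzero words of length $g$, these mean squares add up to at most $4^g/4$. Each of $(2k-1)\gamma_1^\pm$ is a sum of such mean squares over distinct words.

Some nonzero word of $\mathcal K$ vanishes on the lowest $n-1$ bits. The odd sum contains $u^*$, which occurs at $\alpha s=1$. Therefore

$$\frac{4^{n-1}}3\le(2k-1)\gamma_1^+\le\frac{4^{n'}}4,\qquad \frac{4^{n'+2}}3\le(2k-1)\gamma_1^-\le\frac{Q^2}4 ,$$

and (*c*) follows. **Q.E.D.**

Let $\tilde\Theta$ hide powers of $\log N$. Put $\kappa=\gamma_1^-/\gamma_1^+$, so that $\kappa\ge21$ and $\kappa=\tilde\Theta(1)$. Define

$$\mu=\frac k{N^2\log^2N},\qquad r=\mu\gamma_1^-,\qquad \delta=\kappa\mu Q^2,\qquad \epsilon_0=\frac{\nu_1}{4\mu}. \tag{8}$$

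Then $\mu=\tilde\Theta(N^{-3/2})$ and $r=\tilde\Theta(N^{-1})$, while $\delta$ and $\epsilon_0$ are both $\tilde\Theta(N^{-1/2})$. Let $\Gamma_\pm(\lambda)=\sum_{j=0}^7\gamma_j^\pm\lambda^j$.

***Lemma* 6**: There are functions $\psi_\pm$, analytic on $|\zeta|<3$ and real for real $\zeta$, such that

$$(1-r+r\zeta)\,\Gamma_\pm(\psi_\pm(\zeta))=1. \tag{9}$$

Uniformly on this disc, $\psi_-(\zeta)=\mu(1-\zeta)(1+O(\delta))$ and $\psi_+(\zeta)=\kappa\mu(1-\zeta)(1+O(\delta))$.

*Proof*: We have $\gamma_0^\pm=1$, and Lemma 5(*b*) gives $\gamma_{j+1}^\pm\le Q^2\gamma_j^\pm$. Since $r\le\delta$, for $|y|\le5$,

$$g(y):=r^{-1}\big(1-1/\Gamma_\pm(ry/\gamma_1^\pm)\big)=y(1+O(\delta)).$$

By Rouché's theorem, $g(y)=1-\zeta$ has exactly one solution in $|y|<5$, counted with multiplicity. This solution is analytic in $\zeta$ and real for real $\zeta$. Take $\psi_\pm=ry/\gamma_1^\pm$. **Q.E.D.**

Let $\Lambda$ be the diagonal matrix of the eigenvalues $\nu_j\le\mu/2$ of $B$. Let the columns of $\Phi$ be corresponding orthonormal eigenvectors.

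***Lemma* 7**: There are real $k\times k$ matrices $W^\pm$ with the following properties.

(*a*) $W^+$ is doubly stochastic, and $W^+_{ab}\ge|W^-_{ab}|+\epsilon_0/k$ for all $a,b$.

(*b*) Let $S_0=\psi_+(W^+|_{\mathbf 1^\perp})\oplus\psi_-(W^-)\oplus\Lambda$, written in orthonormal bases. There is a real matrix $S$ with $\|S-S_0\|=O(N^{-5})$ whose eigenvalues are real and at least $\mu/2$.

*Proof*: There are four steps.

(i) *List the rates to be removed.* Start a list with the diagonal entries of $\Lambda$ and the number $\psi_+(1-\epsilon_0)$. For each entry $\lambda\le\mu/2$, choose $\epsilon$ with $\psi_-(1-2\epsilon)=\lambda$. By Lemma 6, $\epsilon=(1+o(1))\lambda/(2\mu)$. Then do the following:

- Create a *ring* block with parameter $\epsilon$ and size $\lceil10\log N/\epsilon\rceil$.
- Create a *companion* block with parameter $2\epsilon$ and size one.
- Append $\psi_-(1-3\epsilon)$ and $\psi_+(1-\epsilon)$ to the list, to be treated in the same way.

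The appended entries are $(3/2+o(1))\lambda$ and at least $10\lambda$. Their reciprocals add up to at most $0.8/\lambda$. The process therefore ends, and the reciprocals of all entries add up to $O(N^2)$. The blocks have total size $O(\mu N^2\log N)=o(k)$. Every entry is at least $\nu_1$, so every parameter lies in $(\epsilon_0,1)$.

Add a *delay* block with parameter $\epsilon_0$ and size $2k_0$, where $k_0=k/4$. Fill up to total size $k$ with blocks of size one and parameter 1. Order the blocks by parameter, $\epsilon_0\le\epsilon_1\le\dots\le\epsilon_z=1$, and put $\epsilon_{-1}=0$.

(ii) *Define the matrices.* On a block with parameter $\epsilon$, define $V^\pm$ as follows.

For a block of size one, $V^+=1-\epsilon$ and $V^-=0$. For a ring, $V^\pm=(1-2\epsilon)P\pm\epsilon E$, where $P$ is the cyclic shift and $E$ averages over the block.

For the delay block, let $(\hat Vy)_i=y_{i+1}$ for $i<k_0$. For $i\ge k_0$, let $(\hat Vy)_i$ be the mean of the last $k_0$ entries of $y$. The column sums of $\hat V$ are at most $1/\rho$, where $\rho=k_0/(k_0+1)$. Let $Z$ be the $k_0\times k_0$ upper shift, and put $\beta=(1-\epsilon_0)\rho$. Set

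$$V^+=(1-\epsilon_0)\Big(\rho\hat V+\frac{\mathbf 1(\mathbf 1-\rho\hat V^T\mathbf 1)^T}{2k_0}\Big),\qquad V^-=\beta Z\oplus0 .$$

In every block, $|V^-|\le V^+$ entrywise, and $V^+$ has row and column sums $1-\epsilon$. Let $\bar E_i$ average over the union of blocks $i,\dots,z$ and vanish elsewhere. Define

$$W^+=\bigoplus_iV_i^++\sum_{i=0}^z(\epsilon_i-\epsilon_{i-1})\bar E_i,\qquad W^-=\bigoplus_iV_i^- .$$

These matrices satisfy (*a*).

(iii) *Regroup $S_0$.* On zero-sum vectors supported in block $i$, $W^+$ acts as $V_i^+$. For each $i<z$, consider also the zero-sum vector that vanishes before block $i$, is constant on that block, and is constant after it. It is an eigenvector of $W^+$ with eigenvalue $1-\epsilon_i$. These subspaces and vectors decompose $\mathbf 1^\perp$ orthogonally.

In the delay block, $\hat V$ acts as $Z\oplus0$ on the vectors whose last $k_0$ entries have mean zero. Centering maps this subspace onto the zero-sum vectors, with condition number at most $\sqrt2$. Through this map, $V^+|_{\mathbf 1^\perp}$ is similar to $\beta Z\oplus0$.

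Up to a real similarity of bounded condition number, $S_0$ is therefore the direct sum of:

- the two matrices $\psi_\pm(\beta Z)$;
- the two matrices $\psi_\pm((1-2\epsilon)P|_{\mathbf 1^\perp})$ for each ring;
- the scalar $\psi_+(1-2\epsilon)$ supplied by each ring's companion;
- all entries of the list in step (i);
- copies of $\psi_\pm(0)$.

Each list entry $\lambda\le\mu/2$ equals $\psi_-(1-2\epsilon)$ for its own ring. It thus completes that ring's odd summand to $\psi_-((1-2\epsilon)P)$. The companion completes the even summand in the same way. So $S_0$ is similar, with bounded condition number, to

$$\psi_+(\mathcal N)\oplus\psi_-(\mathcal N)\oplus\Delta,\qquad \mathcal N=\beta Z\oplus\bigoplus_{\text{rings}}(1-2\epsilon)P, \tag{10}$$

where $\Delta$ is diagonal with entries above $\mu/2$.

(iv) *Cancel the rings.* View $\mathcal N$ as a weighted digraph, consisting of one path and disjoint cycles. To each ring, of size $g$ say, assign its own run of $g-1$ consecutive path vertices. There is room, because the rings have total size $o(k)$.

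Choose a vertex of the ring. Add an edge of weight $\vartheta$ from it to the start of the run, and an edge of weight $-\vartheta$ from the end of the run back to it, where

$$\vartheta^2\beta^{g-2}=(1-2\epsilon)^g .$$

Since $\beta^{g-2}\ge(1-\epsilon)^g/e$, we have $\vartheta^2\le e(1-\epsilon)^g\le eN^{-10}$. The new matrix $\mathcal N'$ differs from $\mathcal N$ in at most one entry per row and column. Hence $\|\mathcal N'-\mathcal N\|=O(N^{-5})$.

Each nontrivial strongly connected component of $\mathcal N'$ has exactly two cycles. They share a vertex and have equal lengths and opposite weights. Their terms in the characteristic polynomial cancel, so $\mathcal N'$ is nilpotent.

Replace $\mathcal N$ by $\mathcal N'$ in (10) and undo the similarity to obtain $S$. As $\|\mathcal N\|\le1$, Cauchy's formula on $|\zeta|=2$ gives $\|S-S_0\|=O(N^{-5})$. The eigenvalues of $S$ are $\psi_\pm(0)$ and the entries of $\Delta$. **Q.E.D.**

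***Proposition* 3**: There is an absolute constant $C$ such that, for infinitely many $N$, the uniform feeder has a communication network satisfying Assumptions 2 and 3 with

$$m\ge N^{-3/2}/\log^CN .$$

*Proof*: Take $N$ from Lemma 5. By (8), it suffices to achieve $m\ge\mu/3$.

(*a*) *A first network.* For a node $i$ in cluster $(a,\sigma)$ and a node $j$ in cluster $(b,\sigma')$, put

$$\mathcal W_{ij}=\frac kN\big(W^+_{ab}+\sigma\sigma'W^-_{ab}\big).$$

Then $\mathcal W=\Pi\mathcal W\Pi$ is doubly stochastic, with entries at least $\epsilon_0/N$. It acts as $W^+$ on even vectors and as $W^-$ on odd vectors. Define

$$L_0=I-(1-r)\Pi-r\mathcal W .$$

(*b*) *An almost invariant subspace.* Let the columns of $H_\pm$ be orthonormal bases of $\mathcal H_\pm$. Put $W_\pm=H_\pm^T\mathcal WH_\pm$ and $S_\pm=\psi_\pm(W_\pm)$, so that $S_0=S_+\oplus S_-\oplus\Lambda$. Cauchy's formula gives $\|S_\pm\|=O(\kappa\mu)$. Set

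$$Y_\pm=\sum_{j=0}^7A^jH_\pm S_\pm^j .$$

By Lemma 5(*a*), $\Pi Y_\pm=H_\pm\Gamma_\pm(S_\pm)$. Equation (9) then gives $L_0Y_\pm=Y_\pm-H_\pm$. Therefore

$$L_0Y_\pm-AY_\pm S_\pm=-A^8H_\pm S_\pm^8 ,$$

which has norm $O(\delta^8)$ by Lemma 5(*b*).

With $H=[H_+,H_-]$, we also have

$$\|H^T\Phi\|=\|H^TA^7\Phi\Lambda^7\|\le\delta^7. \tag{11}$$

Since $A\Phi\Lambda=\Phi$, it follows that $\|L_0\Phi-A\Phi\Lambda\|\le\delta^7$.

Let $Y=[Y_+,Y_-,\Phi]$, so that $Y^TY=I+O(\delta)$. Take $S$ from Lemma 7. Because $\|A\|\le N^2$, the residual $\mathcal R=L_0Y-AYS$ has norm $O(N^{-3})$.

(*c*) *Exact invariance.* Define

$$L=L_0-\mathcal R(Y^TY)^{-1}Y^T .$$

The columns of $Y$ and $\mathcal R$ are orthogonal to $\mathbf 1$, so $L$ has zero row and column sums. The entries of $I-L_0$ are at least $r\epsilon_0/N=\tilde\Theta(N^{-5/2})$, which exceeds the correction. Thus $I-L$ is positive and doubly stochastic, and Assumptions 2 and 3 hold.

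By construction $LY=AYS$, that is, $BLY=YS$. The eigenvalues of $BL$ on the range of $Y$ are therefore at least $\mu/2$.

(*d*) *The remaining eigenvalues.* Let $\lambda$ be an eigenvalue of the map induced by $BL$ on the quotient of $\mathbf 1^\perp$ by the range of $Y$. There is a complex vector $x\ne0$ in $\mathbf 1^\perp$ with $Y^TAx=0$ and with $BLx-\lambda x$ in the range of $Y$. Consequently $x^*Lx=\lambda\|x\|_A^2$.

Write $x=Hy+x'$ with $\Pi x'=0$. Since $\|\mathcal W\|\le1$ and $\|x\|^2\le4\|x\|_A^2$,

$$\operatorname{Re}\lambda\,\|x\|_A^2\ge\|x'\|^2-O(N^{-3})\|x\|_A^2. \tag{12}$$

Let $v=(I-\Phi\Phi^T)x'$. The choice of $\Phi$ gives $\|x'\|^2\ge\frac\mu2\|v\|_A^2$. Put $\tilde y=[Y_+,Y_-]y$. Because $\Phi^Tx=0$,

$$v=(x-\tilde y)+(\tilde y-Hy)+\Phi\Phi^THy .$$

The spaces $\mathcal H_\pm$ are $A$-orthogonal, and on each of them the $A$-norm is $\sqrt{\gamma_1^\pm}$ times the Euclidean norm. Lemma 5(*b*), applied in each space, gives $\|\tilde y-Hy\|_A=O(\delta)\|Hy\|_A$. By (11), $\|\Phi\Phi^THy\|_A\le N\delta^7\|y\|=O(\delta)\|Hy\|_A$. Both error terms are therefore $O(\delta)\|\tilde y\|_A$.

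Since $x$ and $\tilde y$ are $A$-orthogonal, $\|x-\tilde y\|_A$ is at least as large as each of $\|x\|_A$ and $\|\tilde y\|_A$. Hence $\|v\|_A\ge(1-O(\delta))\|x\|_A$. Substituting into (12) gives $\operatorname{Re}\lambda\ge\mu/3$ for large $N$. **Q.E.D.**

## IV. CASE STUDY

This section compares designs on the uniform feeder analytically; no simulation is used. The results are collected in TABLE I.

TABLE I. STABILITY MARGINS ON THE UNIFORM FEEDER

| Communication network | Stability margin |
|---|---|
| Adjacent nodes, $L=B/2$ | $\nu_1^2/2\sim\pi^4/(2N^4)$ |
| Complete graph, $w_{ij}=1/N$ | $\nu_1\sim\pi^2/N^2$ |
| Best symmetric network | between $\nu_1$ and $2\nu_1$ |
| Best balanced network, for the sizes in Proposition 3 | $\tilde\Theta(N^{-3/2})$ |
| Signed weights with $I-L$ orthogonal (Section IV.A) | $12/(N+1)$ |

### A. The Role of Nonnegative Weights

The last row adapts the constant-diagonal basis used in [7]. Choose an orthonormal basis in which $FF^T$ has constant diagonal. Let $T$ be upper triangular in that basis, with $T+T^T=FF^T$, and put $L=F^TT^{-1}F$.

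This $L$ has zero row and column sums and satisfies $L+L^T=L^TL$. Thus $I-L$ has spectral norm one, as a doubly stochastic matrix does. Every eigenvalue of $M=T^{-1}$ equals $12/(N+1)$, which is the bound in Proposition 1(*a*).

Balance and a spectral-norm limit therefore allow a margin of order $1/N$. The smaller order in Proposition 2 comes from requiring the weights to be nonnegative.

### B. Dominant Pole and Convergence Time

For symmetric A-NAPC, $\|e^{-tM}\|=e^{-mt}$. This justifies the use of the dominant pole as a measure of convergence speed in [2].

Under asymmetric communication the two notions separate. The network of Proposition 3 has dominant time constant $\tilde\Theta(N^{3/2})$. Yet by Proposition 1(*c*), some disturbance needs time at least $N^2/(4\pi^2)$ to halve in the energy norm. The larger margin governs only the late part of the worst-case response.

## V. CONCLUSION

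For linearized A-NAPC on unbranched feeders with bounded heterogeneity, balanced and gain-limited communication cannot give a stability margin above $O(N^{-3/2}\log^{5/2}N)$. On the uniform feeder, this order is attained up to logarithmic factors for infinitely many $N$, while symmetric communication is limited to order $N^{-2}$.

The construction uses all links, needs precisely tuned weights, and is effective only for very large $N$. It establishes the limit and is not proposed as a practical controller. The exact logarithmic factor, attainment by sparse networks, and the corresponding limits for unbalanced communication and meshed electrical networks remain open.
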